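\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\la}{\lambda}
\newcommand{\jl}{\langle\lambda\rangle}
\DeclareMathOperator{\dist}{dist}

\title[Limits of rapid stabilization of Burgers equation]{Sharp Limits of Rapid Stabilization of the One-Dimensional Viscous Burgers Equation under Steady State and Finite Element Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the viscous Burgers equation on $(0,1)$, controlled in $(\ell,1)$ and linearized at a steady state, when the prescribed decay rate $\omega$ is large. In the first part, the steady state is known only up to an error $\delta$ in $C^m$, $m\ge2$. For $e^{-c\sqrt\omega}\le\delta\le\omega^{-C}$, the least constant in the estimate $\|z(t)\|\le Me^{-\omega t}\|z(0)\|$ that a linear time-invariant feedback, with memory allowed, can guarantee satisfies $\log M\asymp\omega^{3/2}/\log^2(1/\delta)$. In the second part, the Riccati feedback computed with linear finite elements is applied to the equation itself. For mesh sizes $e^{-c\sqrt\omega}\le h\le\omega^{-C}$, the discrete closed loop decays at rate $\omega$, whereas the true closed loop, in the worst case over a ball of steady states, grows at a rate of exact order $\omega^{3/2}/\log(1/h)$. Along any sequence of such meshes with $\omega\to\infty$, a generic steady state of the non-linear equation is destabilized infinitely often, although it is stable without control.
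\end{abstract}
\maketitle

\section{Introduction}
A feedback for a partial differential equation is designed on an inexact model: the steady state is known approximately, and the Riccati equation is solved on a mesh. For a fixed decay rate, these errors are harmless once they are small. We determine their effect on the Burgers equation when the rate is large.

\subsection{Model problem}
Fix $\ell\in(0,1)$, an integer $m\ge2$ and $L>0$. Let $\chi$ be the indicator function of $\Oc=(\ell,1)$, and consider
\begin{equation}\label{burgers}
v_t+vv_x-v_{xx}=f_s+\chi u\ \text{ in }(0,1)\times(0,\infty),\qquad v(0,t)=v(1,t)=0.
\end{equation}
This is the one-dimensional case of the model of Akram \cite{Ak}, with unit coefficients and no zero-order term. In the Riccati equation such a term would only shift $\omega$.

Let $\mathcal C$ be the space of real functions in $C^m[0,1]$ vanishing at $0$ and $1$, and let $\Y$ be its open ball of radius $L$ about zero. Every $y\in\mathcal C$ is a steady state, for the force $f_s=yy'-y''$. The linearized equation for $z=v-y$ is
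\begin{equation}\label{lin}
z_t=\A_yz+\chi u,\qquad \A_yz=z''-(yz)',\qquad D(\A_y)=H^2\cap H^1_0 .
\end{equation}

Our first question concerns all feedbacks of the form
\begin{equation}\label{fb}
u(t)=K_0z(t)+\int_0^tK(t-s)z(s)\,ds .
\end{equation}
Here $K_0$ and $K(t)$ are bounded operators on real $L^2(0,1)$, and $K(\cdot)$ is continuous with at most exponential growth. Given $y_s\in\Y$, let $\M(\omega,\delta)$ be the infimum of the numbers $M$ for which a single feedback \eqref{fb} gives
\begin{equation}\label{robust}
\|z(t)\|\le Me^{-\omega t}\|z(0)\|\quad(t\ge0)
\end{equation}
for all solutions of \eqref{lin} and all $y\in\mathcal C$ with $\|y-y_s\|_{C^m}\le\delta$. How large is $\M(\omega,\delta)$?

Our second question concerns the finite element feedback of \cite{Ak}. A \emph{mesh of size $h$} is a partition of $[0,1]$ that has $\ell$ as a node and whose cells have lengths in $[h^2,h]$. Let $V_h\subset H^1_0$ consist of the continuous piecewise affine functions, let $\pi_h$ be the $L^2$ projection onto $V_h$, and define $\A_h$ on $V_h$ by
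\begin{equation}\label{Ah}
-\int_0^1(\A_hz)\phi=\int_0^1(z'-yz)\phi'\qquad(z,\phi\in V_h).
\end{equation}
Let $\Pc_h=\Pc_h^*\ge0$ solve the discrete Riccati equation
\begin{equation}\label{are}
(\A_h+\omega)^*\Pc_h+\Pc_h(\A_h+\omega)-\Pc_h\pi_h\chi\Pc_h+I=0 .
\end{equation}
The control $u=-\chi\Pc_h\pi_hz$ makes the discrete system decay at rate $\omega$. Its effect on \eqref{lin} is measured by
\[
\alpha_h(y,\omega)=\sup\{\Re\la:\la\in\sigma(\A_y-\chi\Pc_h\pi_h)\},
\]
where $\Pc_h$ is computed from the exact steady state $y$. How far is $\alpha_h$ from $-\omega$?

\subsection{Literature survey}
The approximation theory of parabolic Riccati equations is developed in \cite{LT}. Akram \cite{Ak} stabilizes the Burgers equation at any rate $\omega$ and proves that $\Pc_h\pi_h$ converges with order $h^{2(1-\epsilon)}$. Badra and Raymond \cite{BR} study the approximation of feedback gains, and their use in the original system, for general parabolic problems. In these works $\omega$ is fixed while $h\to0$.

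Phan and Rodrigues \cite{PR} study how $M$ depends on the rate. For an exactly known model one can achieve $\log M\le C\sqrt\omega$. See Coron and Nguyen \cite{CN} in one dimension, Xiang \cite{X} for the heat equation, and Xiang, Xiao and Zhang \cite{XXZ} for non-self-adjoint equations with a Riccati feedback. As noted in \cite{XXZ}, stability then survives bounded perturbations of size less than $\omega/M$. This condition is only sufficient, and it does not say whether another feedback could tolerate more. L\"u and Wang \cite{LW} prove finite element Carleman estimates with parameters up to $h^{-4/5}$; their controls act on the discrete system. In finite dimensions, \cite{Ts,Ze} give systems that are exponentially hard to stabilize from data. I am not aware of earlier sharp bounds for $\M(\omega,\delta)$ or $\alpha_h$.

Several tools below are classical. Robustness limits were derived from Blaschke products and Poisson integrals by Freudenberg and Looze \cite{FL}, and from analytic interpolation by Khargonekar and Tannenbaum \cite{KT}. Designing the closed-loop map first and recovering the feedback from it goes back to the Youla parametrization. Step 3 in the proof of Theorem \ref{thM} is Bernstein's argument for separately analytic functions; see \cite{JP}.

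\subsection{Contributions}
All results are for large $\omega$, with constants depending only on $\ell,m,L$. First, Theorem \ref{thM} shows that
\[
\log\M(\omega,\delta)\asymp\frac{\omega^{3/2}}{\log^2(1/\delta)}\qquad\text{for }e^{-c\sqrt\omega}\le\delta\le\omega^{-C}.
\]
The known cost $e^{C\sqrt\omega}$ is therefore available only when the steady state is known to exponential accuracy. For a fixed $\delta$, however small, the theorem gives $\log\M\ge c\,\omega^{3/2}/\log^2\omega$ as $\omega\to\infty$. The time $\omega^{-1}\log M$ after which \eqref{robust} guarantees any decrease then tends to infinity. The lower bound includes static feedbacks of arbitrary norm. The feedback that attains the upper bound has memory, and we do not claim that a static one does as well.

Next, Theorem \ref{thFE} shows that
\[
\sup_{y\in\Y}\alpha_h(y,\omega)\asymp\frac{\omega^{3/2}}{\log(1/h)}\qquad\text{for }e^{-c\sqrt\omega}\le h\le\omega^{-C},
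\]
while $\alpha_h<-\omega$ on $\Y$ for $h\le e^{-C\sqrt\omega}$. Thus, on a polynomially fine mesh, asking for faster decay produces faster growth in the worst case. Simulating the discrete closed loop cannot reveal this. Finally, Theorem \ref{thNL} transfers the instability to generic fixed steady states of the non-linear equation.

Both exponents $3/2$ have the same origin: the feedback has to move about $\sqrt\omega$ eigenvalues, each by a distance of order $\omega$.

\subsection{Organization}
Section \ref{s2} fixes the notation and proves three lemmas on analytic functions. Section \ref{s3} treats the linear system, with the spectral estimates in Subsection \ref{s31}, general feedbacks in Subsection \ref{s32} and the finite element feedback in Subsection \ref{s33}. Section \ref{s4} treats the non-linear system.

\section{Preliminaries}\label{s2}
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the $L^2$ norm and its operator norm, and $(f,g)=\int fg$ for the \emph{bilinear} pairing. Functions on a subinterval are extended by zero. We set
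\[
k=\sqrt\omega,\qquad \jl=1+|\la|,\qquad \kappa=\Re\sqrt\la\ge0,\qquad R(\la,\A)=(\la-\A)^{-1}.
\]
The positive constants $c,C$ may change from line to line, and $\omega$ is always large. Every steady state below has $C^m$ norm at most $L+1$. For Harnack's inequality, harmonic measure and the two-constants theorem we refer to \cite{Ra}.

\begin{Lemma}[many zeros]\label{zeros}
Let $F$ be analytic in $\Re\la>-\omega/4$, with $|F(\la)|\le N|\la+\omega|^n$ and with at least $c_0k$ distinct zeros in $|\la|\le\omega/8$. Then
\[
|F(\la)|\le N|\la+\omega|^n\exp\Big(-\frac{c_0k^3\Re\la}{16|\la|^2}\Big)\qquad(\Re\la\ge0,\ |\la|\ge\omega).
\]
\end{Lemma}
\begin{proof}
Divide $F(\la)(\la+\omega)^{-n}$ by the Blaschke factors $B_j=(\la-\la_j)/(\la+\bar\la_j+\omega/2)$ of the zeros. The quotient is still bounded by $N$, and
\[
1-|B_j|^2=\frac{4(\Re\la+\omega/4)(\Re\la_j+\omega/4)}{|\la+\bar\la_j+\omega/2|^2}\ge\frac{\omega\Re\la}{8|\la|^2}.\qedhere
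\]
\end{proof}

\begin{Lemma}[interpolation]\label{interp}
Let $\omega'\in[\omega,2\omega]$ and $\rho\ge20\omega$. Let $\la_1,\dots,\la_n$, with $n\le Ck$ and repetitions allowed, satisfy $\Re\la_j>-\omega'$ and $|\la_j|\le3\omega$. Let $g$ be analytic on $|\la|\le2\rho$, with values in a Hilbert space and $\|g\|\le N$. Then there is a rational function $\tilde g$ that agrees with $g$ at the $\la_j$, counting multiplicity, and satisfies
\[
\|\tilde g(\la)\|\le CNe^{Ck^3/\rho}\frac{\rho}{\rho+|\la|}\qquad(\Re\la\ge-\omega').
\]
If the $\la_j$ are real and $g$ is real on the real axis, then so is $\tilde g$.
\end{Lemma}
\begin{proof}
Let $B=\prod_j(\la-\la_j)/(\la+\bar\la_j+2\omega')$. Then $|B|\le1$ for $\Re\la\ge-\omega'$, and $|1/B|\le(1+C\omega/\rho)^n\le e^{Ck^3/\rho}$ for $|\la|\ge\rho$. Let $g_1$ be the sum of the principal parts of $g/B$, and put $\tilde g=Bg_1$. For $|\la|\ge3\rho/2$, estimate $g_1$ as a Cauchy integral of $g/B$ over the circle of radius $\rho$. For $|\la|\le3\rho/2$, write $\tilde g=g-B(g/B-g_1)$ and estimate $g/B-g_1$ as the Cauchy integral over the circle of radius $2\rho$.
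\end{proof}

\begin{Lemma}[propagation of smallness]\label{prop}
Let $U$ be an open disc containing a compact set $X$ and a compact segment $I$ of positive length. There are $C,\theta>0$, depending only on $(U,X,I)$ up to dilation, with the following property. Let $f,g$ be analytic and zero-free in $U$, and bounded by $e^N$ with $N\ge1$. If $|g|\ge e^{-N}$ and $|f/g-1|\le\epsilon\le\frac12$ on $I$, then a branch of $\log(f/g)$ is bounded by $CN\epsilon^\theta$ on $X$.
\end{Lemma}
\begin{proof}
Harnack's inequality for $N-\log|f|$ and $N-\log|g|$ bounds $\big|\log|f/g|\big|$ by $CN$ on each smaller disc. Hence the branch of $\log(f/g)$ that is bounded by $2\epsilon$ on $I$ is bounded by $CN$ on a disc containing $X\cup I$. Apply the two-constants theorem in that disc.
\end{proof}

\section{Linear system}\label{s3}
\subsection{Spectral analysis}\label{s31}
For $\Re\la\ge-|\la|/2$ and $|\la|\ge C$, every interval $J$ and every $t\ge0$, Young's inequality gives
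\begin{equation}\label{coer}
\Big|t+\int_J\la|z|^2+(z'-yz)\bar z'\Big|\ge\frac14\int_J|\la||z|^2+|z'|^2 .
\end{equation}
Also, a solution of the differential equation $(\la-\A_y)z=f$ on $J=(0,x)$, $x\ge\ell/4$, satisfies
\begin{equation}\label{H2}
\|z\|_{H^2(J)}\le C\big(\jl\|z\|_{L^2(J)}+\|f\|\big).
\end{equation}
Let $V_y(\la)f$ be the solution with $z(0)=z'(0)=0$. Let $s_y(x,\la)$ be the solution for $f=0$ with $s_y(0)=0$ and $s_y'(0)=1$. Both are entire in $\la$. Let $\A_y^x$ be the Dirichlet realization of $\A_y$ on $(0,x)$, and put $Y(x)=\int_0^xy$.

\begin{Lemma}\label{ode}
\begin{itemize}
\item[(a)] For $x\ge\ell/4$, the operator $\A_y^x$ has simple negative eigenvalues $-\pi^2j^2/x^2+O(1)$, $j\ge1$, and $\|R(\la,\A^x_y)\|\le C/\dist(\la,\sigma(\A^x_y))$.
\item[(b)] $|\partial_x^js_y|\le C\jl^{(j-1)/2}e^{\kappa x}$ for $0\le j\le m$. For $j=0,1$, the kernel of $V_y$ satisfies the same bound with $e^{\kappa(x-x')}$ in place of $e^{\kappa x}$.
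\item[(c)] Let $x\ge\ell/4$. If $\kappa\ge C$, then $|s_y(x)|\ge c\jl^{-1/2}e^{\kappa x}$. For all $\la$,
\[
|s_y(x)|\ge c\min\{1,\dist(\la,\sigma(\A_y^x))\}\jl^{-2}e^{\kappa x}.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
The operator $\A_yz=(e^Y(e^{-Y}z)')'$ is negative and self-adjoint in $L^2(e^{-Y}dx)$. The substitution $z=e^{Y/2}\tilde z$ turns it into $\partial_x^2-(y'/2+y^2/4)$, which has a bounded potential. This gives (a). By \cite[Chapter 1]{PT}, the solutions of the transformed equation with Cauchy data $(0,1)$ and $(1,0)$ at $x'$ are, with $t=x-x'\ge0$,
\begin{equation}\label{asym}
\frac{\sinh t\sqrt\la}{\sqrt\la}+O(\jl^{-1}e^{\kappa t}),\qquad \cosh t\sqrt\la+O(\jl^{-1/2}e^{\kappa t}),
\end{equation}
and the first has derivative $O(e^{\kappa t})$. Together with the equation, this gives (b) and the first part of (c). For $\kappa\le C$, the function $\xi=s_y/s_y(x)$ solves the Dirichlet problem on $(0,x)$ with boundary values $0$ and $1$. By (a), $\|\xi\|_{L^2(0,x)}\le C\jl/\min\{1,\dist(\la,\sigma(\A_y^x))\}$. Now \eqref{H2} bounds $\xi'(0)=1/s_y(x)$.
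\end{proof}

\subsection{Stabilizability with an uncertain steady state}\label{s32}
In this subsection $\A,s,V$ without a subscript refer to $y_s$. For $y=y_s+w$ we write $Wz=(\A_y-\A)z=-(wz)'$.

\begin{Theorem}[optimal constant under uncertainty]\label{thM}
There are $c,C>0$ such that the following holds for $\omega\ge C$ and $y_s\in\Y$.
\begin{itemize}
\item[(a)] If $e^{-c\sqrt\omega}\le\delta\le1$, then $\log\M(\omega,\delta)\ge c\,\omega^{3/2}/\log^2(\omega/\delta)$.
\item[(b)] If $e^{-c\sqrt\omega}\le\delta\le\omega^{-C}$, then $\log\M(\omega,\delta)\le C\omega^{3/2}/\log^2(1/\delta)$.
\end{itemize}
\end{Theorem}

For the lower bound, we first show that robustness bounds a certain closed-loop response by $\delta^{-1}$ times a polynomial. This response has many zeros, and yet it must agree with the open-loop response once $\sqrt{|\la|}$ is much larger than $\log M$.

\begin{proof}[Proof of (a)]
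Let a feedback \eqref{fb} satisfy \eqref{robust}. We may assume $\log M\le\omega^2$. Let $\G_y(\la)f$ be the Laplace transform of the solution with $z(0)=f$. It is analytic in $\Re\la>-\omega$, and $\|\G_y\|\le M$ for $\Re\la\ge-3\omega/4$. For large $\Re\la$ we have $\G_y=(\la-\A_y-\chi K_0-\chi\hat K(\la))^{-1}$. By analytic continuation,
\begin{equation}\label{rep}
\G_yf=V_yf+(g_yf)\,s_y\quad\text{on }(0,\ell),\qquad\Re\la>-\omega,
\end{equation}
where the linear functional $g_y=g_y(\la)$ is analytic in $\la$. Write $\G,g$ when $y=y_s$. In what follows, $w$ and $\varphi$ are $C^m$ functions supported in $E=[\ell/4,\ell/2]$.

\smallskip\noindent\textbf{Step 1. A zero-free function.}
Let $w$ be real with $\|w\|_{C^m}\le\delta$, and put $\Delta_w=1-g(Ws_y)$. Since $VWs_y=s_y-s$, \eqref{rep} gives
\begin{equation}\label{Dl}
\G Ws_y=s_y-\Delta_ws\quad\text{on }(0,\ell).
\end{equation}
For $\Re\la\ge-3\omega/4$ the left side has norm at most $CMe^{\kappa\ell/2}$. If also $|\la|\ge4\omega$, take norms on $(\ell/2,\ell)$ and use Lemma \ref{ode} to get $|\Delta_w|\le CM$. If $|\la|\le4\omega$, use $\|s\|_{L^2(0,\ell)}\ge c/\omega$, which follows from \eqref{H2}. In both cases $|\Delta_w|\le Me^{Ck}$.

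Exchanging $y$ and $y_s$ gives $\G_yWs=\tilde\Delta_ws_y-s$ on $(0,\ell)$, where $\tilde\Delta_w$ obeys the same bound. The resolvent identity $\G=\G_y(I-W\G)$ persists by continuation. Applied to $Ws_y$, it gives $\G Ws_y=\Delta_w\G_yWs$. Comparison with \eqref{Dl} shows that $\Delta_w\tilde\Delta_w=1$. Hence
\begin{equation}\label{logD}
\big|\log|\Delta_w(\la)|\big|\le C\omega^2\qquad(\Re\la\ge-3\omega/4).
\end{equation}
For real $\la$, the number $\Delta_w$ is real, and it is positive by continuous deformation to $w=0$.

\smallskip\noindent\textbf{Step 2. A bound on $[0,1]$.}
Let $\la\in[0,1]$, and let $\varphi$ be real with $\|\varphi\|_{C^m}\le c\delta$. The function $\tilde s=s-V\varphi'$ is bounded in $C^m$ and bounded below by a positive constant on $E$. Thus $w=\varphi/\tilde s$ has $\|w\|_{C^m}\le\delta$. As $(\la-\A)\tilde s=-(w\tilde s)'$, we have $\tilde s=s_{y_s+w}$ and $0<\Delta_w=1+g(\varphi')$. Using both $\varphi$ and $-\varphi$, and then linearity, we obtain for all complex $\varphi$
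\begin{equation}\label{real}
|g(\varphi')|\le C\delta^{-1}\|\varphi\|_{C^m}\qquad(\la\in[0,1]).
\end{equation}

\smallskip\noindent\textbf{Step 3. A bound in a half-plane.}
Fix a real $w$ with $\|w\|_{C^m}\le c\delta$. The function $\Delta_{qw}=1+q\,g((ws_{y_s+qw})')$ is entire in $q$. For $q\in[-1,1]$, take the logarithm that is real for real $\la$, and expand it in Chebyshev polynomials:
\[
\log\Delta_{qw}(\la)=\sum_{n\ge0}a_n(\la)T_n(q).
\]
The $a_n$ are analytic. By \eqref{logD} and the gradient estimate for harmonic functions, $|a_n|\le C\omega^2|\la+\omega|$ for $\Re\la\ge-\omega/2$. For $\la\in[0,1]$ and complex $|q|\le2$, \eqref{real} gives $|\Delta_{qw}-1|\le\frac12$ if $c$ is small. This disc contains the Bernstein ellipse of parameter $e$, so $|a_n|\le2e^{-n}$ on $[0,1]$.

In $\Re\la\ge-\omega/2$, consider the potential
\[
\Theta(\la)=\int_0^1\log\Big|\frac{\la+t+\omega}{\la-t}\Big|\,dt .
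\]
It is harmonic off $[0,1]$, vanishes on the boundary line, and lies between $0$ and $C\log\omega$. For $\Re\la\ge-\omega/3$ it is at least $c\omega^2|\la+\omega|^{-2}$. The maximum principle for $\log|a_n/(\la+\omega)|+n\Theta/\sup\Theta$ therefore gives
\[
|a_n(\la)|\le C\omega^2|\la+\omega|\exp(-n|\la+\omega|^{-2})\qquad(\Re\la\ge-\omega/3).
\]
Differentiate the series at $q=0$, using $|T_n'(0)|\le n$. By linearity, for all complex $w$,
\begin{equation}\label{half}
|g((ws)')|\le C\delta^{-1}\omega^2|\la+\omega|^5\|w\|_{C^m}\qquad(\Re\la\ge-\omega/3).
\end{equation}

\smallskip\noindent\textbf{Step 4. A response with many zeros.}
Put
\[
\varphi(x)=(x-\ell/4)_+^{m+1}(\ell/2-x)_+^{m+1},\qquad F(\la)=\cosh(\ell\sqrt\la/4)\,g(\varphi').
\]
For non-real $\la$ we have $F=g((ws)')$ with $w=\cosh(\ell\sqrt\la/4)\varphi/s$. By Lemma \ref{ode},
\[
\|w\|_{C^m}\le C\jl^C\min\{1,|\Im\la|\}^{-m-1}.
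\]
Insert this in \eqref{half}, and average the subharmonic function $\log|F|$ over unit discs. This gives
\begin{equation}\label{Fb}
|F(\la)|\le\delta^{-1}|\la+\omega|^C\qquad(\Re\la\ge-\omega/4).
\end{equation}
The hyperbolic cosine has at least $ck$ zeros in $|\la|\le\omega/8$. With $H=\log(\omega/\delta)$, Lemma \ref{zeros} gives
\begin{equation}\label{Fs}
|F(\mu)|\le\exp(CH-ck^3/\mu)\qquad(\omega\le\mu\le\omega^2).
\end{equation}

\smallskip\noindent\textbf{Step 5. Comparison with the open loop.}
For $\Re\la\ge\omega$ put $F_0=-\cosh(\ell\sqrt\la/4)\,(V\varphi')(\ell)/s(\ell)$. Evaluate \eqref{rep} at $\ell$, and note that $|(\G\varphi')(\ell)|\le C|\la|M$ by \eqref{H2}. Since $\kappa\ge\sqrt{|\la|/2}$, Lemma \ref{ode} gives
\[
|F_0|\le C,\qquad |F-F_0|\le Me^{-\ell\sqrt{|\la|}/2}.
\]
By variation of constants, $-(V\varphi')(\ell)=\int\varphi(x)S_x(\ell)\,dx$, where $S_x$ is the homogeneous solution with $S_x=1$ and $S_x'=y_s$ at the point $x$. For real $\la\ge\omega$, \eqref{asym} gives $S_x(\ell)\ge ce^{\sqrt\la(\ell-x)}$, and hence $F_0(\la)\ge\la^{-C}$.

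Choose $\mu=c'k^3/H$, with $c'$ so small that \eqref{Fs} yields $|F(\mu)|\le F_0(\mu)/2$. The assumption on $\delta$ makes $H/k$ as small as we wish, so $\mu\ge2\omega$. Set $S=\max\{\sqrt\mu,\,4\ell^{-1}\log M\}\le C\omega^2$. In $\Re\la\ge\omega$ we have $|F-F_0|\le e^{-\ell S/4}$ for $|\la|\ge S^2$, and so, by \eqref{Fb}, $|F-F_0|\le e^{CH}$ everywhere. The part $|\Im\la|\ge S^2$ of the boundary has harmonic measure at least $c\mu/S^2$ at $\mu$. Therefore
\[
-CH\le\log|F(\mu)-F_0(\mu)|\le CH-c\mu/S .
\]
Thus $S\ge c\mu/H$. This exceeds $\sqrt\mu$ when $H/k$ is small, and so $\log M\ge c\mu/H\ge ck^3/H^2$.
\end{proof}

\begin{proof}[Proof of (b)]
\textbf{Step 1. A multiplier.}
Let $H=\epsilon\log(1/\delta)$, where the small constant $\epsilon$ is fixed in Step 3. We may assume $1\le H\le k/20$. Put
\[
\rho=k^3/H,\qquad S=k^3/H^2,\qquad \Phi(\la)=\exp\big(5S-5\sqrt{\la+S^2}\big).
\]
Then $\rho\ge20\omega$ and $S^2\ge4\rho$, so $|1/\Phi|\le e^{C\rho/S}=e^{CH}$ for $|\la|\le2\rho$. For $\Re\la\ge-2\omega$ we have $\Re\sqrt{\la+S^2}\ge\max\{S-H,\sqrt{|\la|/2}\}$. Apply Lemma \ref{interp} to $g=1/\Phi$, with $\omega'=2\omega$, at the eigenvalues of $\A$ in $(-2\omega,0)$. The function $\Psi=\Phi\tilde g$ equals $1$ at these eigenvalues, and
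\begin{equation}\label{Psi}
|\Psi(\la)|\le\min\{e^{CH},\,e^{CS-3\sqrt{|\la|}}\}\qquad(\Re\la\ge-2\omega).
\end{equation}

\smallskip\noindent\textbf{Step 2. The feedback.}
Take a smooth real function $\zeta$ with $\zeta=1$ on $[0,\ell]$ and $\zeta(1)=0$. Let $\Pi$ be the spectral projection of $\A$ onto its first $N$ eigenfunctions, with $N$ large. Define
\[
\G=R(\la,\A)+\Psi\,(\zeta V-R(\la,\A))\Pi,\qquad \U=\Psi\,((\la-\A)\zeta V-I)\Pi .
\]
The poles cancel, so $\G$ is analytic in $\Re\la>-2\omega$. Also $(\la-\A)\G=I+\U$, the range of $\U$ lies in $L^2(\Oc)$, and $\|\U\|\le C|\Psi|e^\kappa$. For large $\Re\la$ put
\[
\hat K=(I+\U)^{-1}\U(\la-\A).
\]
Because of $\Pi$, this extends to a bounded operator into $L^2(\Oc)$, of norm $O(e^{-\sqrt{|\la|}})$ as $|\la|\to\infty$. It is therefore the Laplace transform of a real kernel $K$ as in \eqref{fb}. Take $K_0=0$. Since $(\la-\A-\hat K)^{-1}=\G$, the closed-loop solution for $y=y_s+w$ has Laplace transform $\G_yz(0)$, where $\G_y=\G(I-W\G)^{-1}$.

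\smallskip\noindent\textbf{Step 3. Robustness.}
Let $|f|_\la=\|e^{-\kappa x}f\|$. We claim that, for large $N$,
\begin{equation}\label{wt}
|\G f|_\la+|(\G f)'|_\la\le\omega^Ce^{CH}|f|_\la\qquad(\Re\la\ge-\omega).
\end{equation}
Consider first $\G^\circ=(1-\Psi)R(\la,\A)+\Psi\zeta V$. Outside the unit discs about the eigenvalues, the bound for $\G^\circ$ follows from \eqref{Psi}, Lemma \ref{ode} and the formula $R(\la,\A)f=Vf-s\,(Vf)(1)/s(1)$. In these discs $\kappa\le1$, and the maximum principle gives the same bound. Next,
\[
\G^\circ-\G=\Psi\,(\zeta V-R(\la,\A))(I-\Pi).
\]
By compactness, this tends to zero in $\mathcal L(L^2,H^1)$ as $N\to\infty$, locally uniformly in $\la$. By \eqref{Psi}, the convergence is uniform in $\Re\la\ge-\omega$, even after multiplication by $e^\kappa$. This proves \eqref{wt}.

Let $\|w\|_{C^m}\le\delta$. In the norm $|\cdot|_\la$, the operator $W\G$ is bounded by $\delta\omega^Ce^{CH}$. Fix $\epsilon$ so that $e^{CH}\le\delta^{-1/2}$. Then this bound is at most $\frac12$ in the stated range of $\delta$. Hence $\G_y$ is analytic for $\Re\la\ge-\omega$, with $\|(I-W\G)^{-1}\|\le2e^\kappa$ and $\|\G_y\|\le\omega^Ce^{CH+\kappa}$. For $|\la|\ge4\omega$ we also have
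\[
\|\G_y-R(\la,\A_y)\|=\|R(\la,\A_y)\,\U(I-W\G)^{-1}\|\le e^{CS-\sqrt{|\la|}}.
\]
Since $S\ge k$, it follows that $\|\G_y-R(\la+2\omega,\A_y)\|\le e^{CS}\jl^{-2}$ for $\Re\la\ge-\omega$. Laplace inversion on the line $\Re\la=-\omega$ gives
\[
\|z(t)-e^{-2\omega t}e^{t\A_y}z(0)\|\le e^{CS}e^{-\omega t}\|z(0)\|.
\]
As $\|e^{t\A_y}\|\le C$, we conclude that $\log\M\le CS$.
\end{proof}

\subsection{Finite element approximation}\label{s33}
Throughout this subsection $h\le\omega^{-3}$, the operators $\A_h$ and $\Pc_h$ belong to $y_s$, and $\Q=\Pc_h\pi_h$. The nodes are $0=x_0<x_1<\cdots$, with $x_\nu=\ell$. The hat functions are $\phi_i$, and $I_h$ is nodal interpolation. We use repeatedly that $\int_J(I_hq-q)'\phi'=0$ for $\phi\in V_h$ and every cell $J$.

\subsubsection{The discrete Riccati operator}
Let $\A_h^\ell$ be the Galerkin approximation of $\A^\ell_{y_s}$. For a fixed large $\sigma_0$, the Aubin--Nitsche argument gives
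\begin{equation}\label{AN}
\|R(\sigma_0,\A_{y_s})-R(\sigma_0,\A_h)\pi_h\|\le Ch^2,
\end{equation}
and the same estimate on $(0,\ell)$.

\begin{Lemma}\label{dspec}
There is $\omega'\in[\omega,2\omega]$ such that $\|R(\la,\A_h)\|\le C\omega/|\la|$ on the line $\Re\la=-\omega'$. To the right of this line, $\A_h$ has at most $Ck$ eigenvalues, counted with algebraic multiplicity, all in $|\la|\le3\omega$. The operator $\A_h^\ell$ has at least $ck$ distinct eigenvalues in $|\la|\le\omega/8$.
\end{Lemma}
\begin{proof}
For $\Re\la\ge-2\omega$ and $|\la|\ge4\omega$, \eqref{coer} gives $\|R(\la,\A_h)\|\le4/|\la|$. Now let $|\la|\le5\omega$ and $\dist(\la,\sigma(\A_{y_s}))\ge1$. With $T=R(\sigma_0,\A_{y_s})$ we have $R(\la,\A_{y_s})=T(I+(\la-\sigma_0)T)^{-1}$, and the last inverse has norm at most $C\omega$. By \eqref{AN}, $R(\la,\A_h)\pi_h$ exists and differs from $R(\la,\A_{y_s})$ by at most $C\omega^2h^2$. Hence the discrete eigenvalues in this region lie within distance $1$ of the exact ones, and the corresponding Riesz projections have equal ranks. The same holds on $(0,\ell)$. Choose $-\omega'$ at distance at least $2$ from $\sigma(\A_{y_s})$, and use Lemma \ref{ode}(a).
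\end{proof}

The next lemma says that data located near $\Oc$ are cheap to stabilize. For $\beta>0$ put $\|f\|_\beta=\|e^{\beta(\ell-x)_+}f\|$.

\begin{Lemma}[weighted bound]\label{cheap}
Equation \eqref{are} has a unique non-negative solution, and
\[
\|\Q^{1/2}f\|\le\omega^Ce^{Ck^3/\beta^2}\|f\|_\beta\qquad\text{for all }\beta>0,\ f\in L^2 .
\]
In particular, $\|\Q\|\le e^{Ck}$ and $\|\Q^{1/2}\chi\|\le\omega^C$.
\end{Lemma}
\begin{proof}
Let $20\omega\le\rho\le\omega^2$ and $|\la|\le2\rho$. Define a continuous piecewise affine $z$ on $[0,\ell]$, with slope $t_i$ on $(x_i,x_{i+1})$, by $z(0)=0$, $t_0=0$ and
\[
t_i-t_{i-1}=\int(\la z+(y_sz)'-f)\phi_i\qquad(1\le i<\nu).
\]
The coefficient of $t_i$ on the right is $O(\rho h^2+h)$, so $z$ is well defined and analytic in $\la$. The numbers $e_i=\sqrt\rho\,|z(x_{i+1})|+|t_i|$ satisfy
\[
e_i\le\big(1+C\sqrt\rho\,(x_{i+1}-x_{i-1})\big)e_{i-1}+C\int|f|\phi_i .
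\]
Hence $e_i\le C\|f\|_\beta$ with $\beta=C_0\sqrt\rho$, for a suitable constant $C_0$.

Extend $z$ to $\Oc$ as $I_hq$, where $q$ is the quadratic polynomial with
\[
q(\ell)=z(\ell),\qquad q(1)=0,\qquad q'(\ell)=t_{\nu-1}+\int_0^\ell(\la z+(y_sz)'-f)\phi_\nu .
\]
Testing with each $\phi_i$ shows that
\[
(\la-\A_h)z=\pi_h(f+u_0),\qquad u_0=\chi\,(\la z+(y_sz)'-f-q''),
\]
and $\|u_0\|\le\omega^C\|f\|_\beta$. Let $\hat u$ be the interpolant of $u_0$ given by Lemma \ref{interp} at the eigenvalues of $\A_h$ in $\Re\la>-\omega'$. The rational function
\[
\hat z=R(\la,\A_h)\pi_h(f+\hat u)
\]
equals $z+R(\la,\A_h)\pi_h(\hat u-u_0)$ near these eigenvalues, so it has no poles in $\Re\la\ge-\omega'$. On the boundary line,
\[
\|\hat z\|+\|\hat u\|\le\omega^Ce^{Ck^3/\rho}\|f\|_\beta/|\la| .
\]
Thus $\hat u$ and $\hat z$ are the Laplace transforms of a control $u$ supported in $\Oc$ and of the discrete trajectory $z_h$ starting from $\pi_hf$. By Plancherel's theorem,
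\[
\int_0^\infty e^{2\omega t}(\|z_h\|^2+\|u\|^2)\,dt\le\omega^Ce^{Ck^3/\rho}\|f\|_\beta^2 .
\]
By linear quadratic theory, $\Pc_h$ exists and is unique, and $\|\Q^{1/2}f\|^2$ is the minimum of this cost. This proves the bound for $C_0\sqrt{20}\,k\le\beta\le C_0\omega$. Smaller and larger $\beta$ follow from the two endpoint cases.
\end{proof}

We record two consequences of the Riccati equation and this bound. First, if $z\in V_h$ and $(\la-\A_h+\pi_h\chi\Q)z=\pi_hf$, then \eqref{are} gives
\begin{equation}\label{id}
2(\Re\la+\omega)\|\Q^{1/2}z\|^2+\|z\|^2+\|\chi\Q z\|^2=2\Re(\Q z,\bar f).
\end{equation}
Second, let $z$ be an eigenfunction of $\A_y-\chi\Q$ with $\Re\la\ge0$. Test its equation with $e^{2\omega(\ell-x)_+}\bar z$, and use Lemma \ref{cheap} with $\beta=\omega$. This gives
\[
|\la|\|z\|_\omega^2\le C\omega^2\|z\|_\omega^2+C|(\Q z,\chi\bar z)|\le\omega^C\|z\|_\omega^2 .
\]
So there is a constant $p\ge3$ such that all these eigenvalues satisfy $|\la|\le\omega^p$. From now on $h\le\omega^{-p}$, and
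\[
\Sigma=\{\la:\Re\la\ge0,\ \omega\le|\la|\le\omega^p\}.
\]

\subsubsection{Auxiliary results}
Let $y=y_s+w$, where $w$ is real, $\|w\|_{C^m}\le1$, and $w$ is supported in $[\ell-2r,\ell-r]$ with $0<r\le\ell/4$. For $\la\in\Sigma$ put
\[
\tau_w(\la)=s_y(\ell,\la)/s_{y_s}(\ell,\la).
\]
By Lemma \ref{ode}, $c\le|\tau_w|\le C$. The bilinear form of $\la-\A_y+\chi\Q$ is
\[
b_y(z,\phi)=b_y^-(z,\phi)+b^+(z,\phi)+(\Q(1-\chi)z,\chi\phi),
\]
where
\[
b_y^-(z,\phi)=\int_0^\ell\la z\phi+(z'-yz)\phi',\qquad
b^+(z,\phi)=(\Q\chi z,\chi\phi)+\int_\ell^1\la z\phi+(z'-y_sz)\phi'.
\]
Since $\Q\ge0$, both $b_y^-$ and $b^+$ are coercive by \eqref{coer}. Their norms on $H^1$ are at most $\omega^C$, by Lemma \ref{cheap}.

We now reduce the eigenvalue problem to a scalar equation. Solving first on $(0,\ell)$ and then on $\Oc$, we find a unique $Z\in H^1_0$ with $Z(\ell)=1$ and $b_y(Z,\phi)=0$ whenever $\phi(\ell)=0$. Hence
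\[
b_y(Z,\phi)=d_y(\la)\phi(\ell)\qquad(\phi\in H^1_0)
\]
for an analytic function $d_y$. Its zeros in $\Sigma$ are exactly the eigenvalues of $\A_y-\chi\Q$ in $\Sigma$. The restriction of $Z$ to $(0,\ell)$ is $\xi_y=s_y/s_y(\ell)$. Let $\psi\in H^1(\Oc)$ satisfy $\psi(\ell)=1$, $\psi(1)=0$ and $b^+(\phi,\psi)=0$ for $\phi\in H^1_0(\Oc)$. Testing with $x/\ell$ on $(0,\ell)$ and $\psi$ on $\Oc$ gives
\begin{equation}\label{d}
d_y=b_y^-\Big(\xi_y,\frac x\ell\Big)+b^+\Big(\frac{1-x}{1-\ell},\psi\Big)+(\Q\xi_y,\psi).
\end{equation}
The same construction in $V_h$, with $y=y_s$, defines $\xi_h,\psi_h,d_h$, and they also satisfy \eqref{d}.

\begin{Lemma}\label{dest}
There are $c_1,C_1>0$ such that, for $\la\in\Sigma$,
\begin{itemize}
\item[(a)] $|d_y|+|d_h|\le\omega^C\exp(C_1k^3/|\la|)$,
\item[(b)] $|d_{y_s}-d_h|\le\omega^Ch^{1/2}\exp(C_1k^3/|\la|)$,
\item[(c)] $|d_y-d_{y_s}|\le\omega^C\exp(C_1k^3/|\la|-c_1r\sqrt{|\la|})$,
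\item[(d)] $|\tau_wd_y-d_{y_s}|\le\omega^C\exp(C_1kr^{2/3})$,
\item[(e)] $|d_h|\ge\omega^{-C}\exp(c_1k^3\Re\la/|\la|^2)$.
\end{itemize}
\end{Lemma}
\begin{proof}
On their respective intervals, $\xi_y$ and $\psi$ have $H^2$ norms at most $\omega^C$. By C\'ea's lemma, $\xi_{y_s}-\xi_h$ and $\psi-\psi_h$ have $H^1$ norms at most $\omega^Ch$.

Let $\xi$ be $\xi_y$ or $\xi_h$, and put $\E(x)=\int_0^x|\la||\xi|^2+|\xi'|^2$. Take nodes $x<x'\le\ell$ with $1\le(x'-x)\sqrt{|\la|}\le2$. Test the equation for $\xi$ with the function that equals $\bar\xi$ on $[0,x]$, is affine on $[x,x']$, and vanishes beyond $x'$. By \eqref{coer} and the trace inequality $\sqrt{|\la|}\,|\xi(x)|^2\le C(\E(x')-\E(x))$, we get $\E(x)\le C(\E(x')-\E(x))$. Iteration gives $\E(x)\le\omega^Ce^{-6\beta(\ell-x)}$ with $\beta=c\sqrt{|\la|}$. Thus $\|\xi\|_{2\beta}\le\omega^C$. By Lemma \ref{cheap} and the Cauchy--Schwarz inequality,
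\begin{equation}\label{QI}
\|\Q^{1/2}f\|\le\omega^Ce^{Ck^3/|\la|}\|f\|^{1/2}\|f\|_{2\beta}^{1/2}.
\end{equation}
Parts (a) and (b) follow from \eqref{d}, the bound $\|\Q^{1/2}\chi\|\le\omega^C$, and \eqref{QI} applied to $\xi_y$, $\xi_h$ and $\xi_{y_s}-\xi_h$.

For (c), note that $b_y^-(\xi_y-\xi_{y_s},\phi)=\int w\xi_{y_s}\phi'$ for $\phi\in H^1_0(0,\ell)$. Hence
\[
\|\xi_y-\xi_{y_s}\|_{H^1}\le C\|w\xi_{y_s}\|\le\omega^Ce^{-2\beta r},
\]
and we use \eqref{d} and \eqref{QI} again. For (d), the function $\tau_w\xi_y-\xi_{y_s}$ vanishes on $(0,\ell-2r)$. Apply Lemma \ref{cheap} to it with weight parameter $kr^{-1/3}$. The other terms in \eqref{d} are bounded by $\omega^C$.

For (e), let $\Re\la\ge-\omega/4$. By \eqref{id}, there is a unique $z\in V_h$ with $b_{y_s}(z,\phi)=\phi(\ell)$ for all $\phi\in V_h$. The function $G(\la)=z(\ell)$ is analytic, and $Gd_h=1$ on $\Sigma$. Let $q=I_h[(x-\ell)_+(1-x)]/(1-\ell)$. Integration by parts gives $b_{y_s}(z+q,\phi)=(f,\phi)$ on $V_h$, where
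\[
f=\chi\Big(\frac2{1-\ell}+\la q+(y_sq)'+\Q q\Big).
\]
This function is supported in $\Oc$, so $\|f\|+\|\Q^{1/2}f\|\le\omega^C|\la+\omega|$. By \eqref{id} and Young's inequality, the same bound holds for $\|z+q\|+\|\chi\Q(z+q)\|$. Testing with $\overline{z+q}$ and taking real parts extends it to $\|z+q\|_{H^1}$. Thus $|G|\le\omega^C|\la+\omega|$.

Now let $\la$ be an eigenvalue of $\A_h^\ell$ with $|\la|\le\omega/8$. Take $\varphi\ne0$ in the span of $\phi_1,\dots,\phi_{\nu-1}$ with $b^-_{y_s}(\phi_i,\varphi)=0$ for $1\le i<\nu$. Then
\[
0=b_{y_s}(z,\varphi)=G(\la)\,b_{y_s}^-(\phi_\nu,\varphi).
\]
The matrix $b_{y_s}^-(\phi_i,\phi_j)$ is tridiagonal, and its off-diagonal entries are non-zero because $|\la|h^2$ and $h$ are small. If the last factor vanished, backward recursion would give $\varphi=0$. So $G(\la)=0$. Lemmas \ref{dspec} and \ref{zeros} now give (e).
\end{proof}

By (d) and (e), the ratio $d_y/d_{y_s}$ should be close to $1/\tau_w$ for moderate $\la$. By (c), it is close to $1$ for larger $\la$. The next result shows that this change cannot occur without an eigenvalue.

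\begin{Proposition}\label{rigid}
There are $\gamma\in(0,\ell/4]$, $\Lambda\ge3$ and $c_2>0$, and for each $\epsilon>0$ a constant $C_\epsilon$, with the following property. Let
\[
\omega\ge C_\epsilon,\quad C_\epsilon\log\omega\le H\le k,\quad h\le e^{-\epsilon H},\quad \mu=k^3/H,\quad r=\gamma(H/k)^{3/2}.
\]
If neither $\A_{y_s}-\chi\Q$ nor $\A_{y_s+w}-\chi\Q$ has an eigenvalue with $\Re\la>\mu$, then $|\tau_w(\Lambda\mu)-1|\le e^{-c_2H}$.
\end{Proposition}
\begin{proof}
Note that $kr^{2/3}=\gamma^{2/3}H$ and $r\sqrt\mu=\gamma H$. Choose $\gamma$, then $\Lambda$, and then $\Lambda'\ge\Lambda$ such that
\[
C_1\gamma^{2/3}\le c_1/12,\qquad C_1/\Lambda-c_1\gamma\sqrt\Lambda\le-1,\qquad C_1/\Lambda'\le\epsilon/4 .
\]
Only $\Lambda'$ depends on $\epsilon$. The disc with diameter $(\mu,3\Lambda'\mu)$ lies in $\Sigma$. In this disc $d_h$, $d_{y_s}$ and $\tau_wd_y$ have no zeros and are bounded by $e^\omega$. We apply Lemma \ref{prop} twice, with $N=\omega$.

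By Lemma \ref{dest}(b),(e), we have $|d_{y_s}/d_h-1|\le\omega^Ce^{-\epsilon H/4}$ on $[\Lambda'\mu,2\Lambda'\mu]$. If $C_\epsilon$ is large, Lemma \ref{prop} gives
\begin{equation}\label{dlow}
|d_{y_s}(\la)|\ge\tfrac12|d_h(\la)|\ge\omega^{-C}e^{c_1k^3/\la}\qquad(2\mu\le\la\le\Lambda\mu).
\end{equation}
By Lemma \ref{dest}(d), it follows that $|\tau_wd_y/d_{y_s}-1|\le\omega^Ce^{-c_1H/4}$ on $[2\mu,3\mu]$. Lemma \ref{prop} in the disc with diameter $(\mu,2\Lambda\mu)$ yields
\[
|\tau_wd_y/d_{y_s}-1|\le\omega^Ce^{-\theta c_1H/4}\quad\text{at }\la=\Lambda\mu,
\]
with $\theta$ independent of $\epsilon$. At the same point, Lemma \ref{dest}(c) and \eqref{dlow} give $|d_y/d_{y_s}-1|\le\omega^Ce^{-H}$. The claim follows with $c_2=\frac12\min\{1,\theta c_1/4\}$, after enlarging $C_\epsilon$.
\end{proof}

It remains to change $\tau_w$ by a perturbation that the mesh cannot see. Convexity provides one.

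\begin{Lemma}\label{convex}
Let $J\subset[\ell-2r,\ell-r]$ be an open interval, and let $\la\in\Sigma$ be real with $\la|J|\le1$. For real $\varphi\in C_c^\infty(J)$ with $\|\varphi'\|_{C^m}\le1$,
\[
\tau_{\varphi'}(\la)+\tau_{-\varphi'}(\la)\ge2+c\int\varphi^2 .
\]
\end{Lemma}
\begin{proof}
The vector $X=(e^{-Y}s_y,\ s_y'-ys_y)^T$ solves
\[
X_1'=e^{-Y}X_2,\qquad X_2'=\la e^YX_1,\qquad X(0)=(0,1)^T.
\]
Replacing $y_s$ by $y_s\pm\varphi'$ replaces $Y$ by $Y\pm\varphi$. This changes only the transfer matrix across $J$, from $T$ to $T^\pm$. In the Picard series, each entry of $T$ is a sum, with positive coefficients, of integrals of exponentials of linear functionals of $Y$. Since $e^t+e^{-t}-2\ge t^2$, all entries of $T^++T^--2T$ are non-negative, and the entry $(1,2)$ is at least $\int e^{-Y}\varphi^2$.

Let $(p_1,p_2)^T$ be the value of $X$ at the left end of $J$. Let $(q_1,q_2)$ be the first row of the transfer matrix from the right end of $J$ to $\ell$. These four numbers are positive. As $X_2$ increases and $X_1=\int e^{-Y}X_2$, we have $p_1\le Cp_2$. The same argument for the backward adjoint system gives $q_2\le Cq_1$. The entries of $T$ are bounded, so
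\[
X_1(\ell)=(q_1,q_2)\,T\,(p_1,p_2)^T\le Cq_1p_2 .
\]
The second difference of $X_1(\ell)$ is at least $cq_1p_2\int\varphi^2$. Since $Y(\ell)$ is unchanged, division gives the result.
\end{proof}

\subsubsection{Main result on the computed feedback}

\begin{Theorem}[growth rate of the true closed loop]\label{thFE}
There are $c,C>0$ such that, for $\omega\ge C$, $y_s\in\Y$ and every mesh of size $h\le\omega^{-C}$, the operator $\Pc_h$ exists and the following holds.
\begin{itemize}
\item[(a)] If $h\ge e^{-c\sqrt\omega}$, then $\alpha_h(y_s,\omega)\le C\omega^{3/2}/\log(1/h)$.
\item[(b)] If $h\ge e^{-c\sqrt\omega}$, there is $y\in\mathcal C$, with $\|y-y_s\|_{C^m}\le h$ and with the same operator $\A_h$ as $y_s$, such that
\[
\alpha_h(y,\omega)>c\,\omega^{3/2}/\log(1/h)\ge\omega .
\]
\item[(c)] If $h\le e^{-C\sqrt\omega}$, then $\alpha_h(y_s,\omega)<-\omega$.
\end{itemize}
\end{Theorem}
\begin{proof}
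(a) Let $\la\in\Sigma$ with $|\la|\ge4C_1k^3/\log(1/h)$. Lemma \ref{dest}(b),(e) gives $|d_{y_s}-d_h|\le\omega^Ch^{1/4}<|d_h|$, so $\la$ is not an eigenvalue. No eigenvalue with $\Re\la\ge0$ has $|\la|>\omega^p$, and (a) follows.

(b) Put $C_2=(4m+16)/c_2$, $H=C_2\log(1/h)$ and $\epsilon=1/C_2$. For suitable $c$ and $C$, these parameters are admissible in Proposition \ref{rigid}. Since $r\ge2h$, there is a cell $J=(x_i,x_{i+1})$ in $[\ell-2r,\ell-r]$. Fix a non-zero real $\varphi_0\in C_c^\infty(0,1)$ of mean zero, and set
\[
\varphi(x)=|J|^{m+3}\varphi_0\big((x-x_i)/|J|\big).
\]
Then $\|\varphi'\|_{C^m}\le h$ and $\int\varphi^2\ge ch^{4m+14}$. Moreover, $\varphi'$ is orthogonal to the affine functions on $J$. By \eqref{Ah}, the three steady states $y_s$ and $y_s\pm\varphi'$ have the same $\A_h$, and hence the same $\Q$. If all three had $\alpha_h\le\mu$, Proposition \ref{rigid} would give $|\tau_{\pm\varphi'}(\Lambda\mu)-1|\le h^{4m+16}$. This contradicts Lemma \ref{convex}. So one of them has $\alpha_h>\mu=k^3/(C_2\log(1/h))$.

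(c) Suppose that $(\la-\A_{y_s}+\chi\Q)z=0$ with $\|z\|=1$ and $\Re\la\ge-\omega$. By \eqref{coer} and $\|\Q\|\le e^{Ck}$, we have $|\la|\le e^{Ck}$. Put $z_h=R(\sigma_0,\A_h)\pi_h(\sigma_0-\A_{y_s})z$. By \eqref{AN}, $\|z-z_h\|\le h^2e^{Ck}$. Also
\[
(\la-\A_h+\pi_h\chi\Q)z_h=\pi_h(\la-\sigma_0+\chi\Q)(z_h-z),
\]
so \eqref{id} gives $\|z_h\|\le h^2e^{Ck}$. Thus $1\le h^2e^{Ck}$, which is false in the stated range.
\end{proof}

\section{Non-linear system}\label{s4}
The steady state in Theorem \ref{thFE}(b) depends on $\omega$ and on the mesh. We conclude by showing that a typical fixed steady state is destabilized as well.

\begin{Theorem}[generic destabilization]\label{thNL}
Let $c,C$ be as in Theorem \ref{thFE}. Let $\omega_n\to\infty$, $\omega_n\ge C$, and choose meshes of sizes $h_n\in[e^{-c\sqrt{\omega_n}},\omega_n^{-C}]$. There is a dense $G_\delta$ subset of $\Y$ whose elements $y$ have the following properties as steady states of \eqref{burgers}.
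\begin{itemize}
\item[(a)] For $u=0$, the state $y$ is locally exponentially stable in $H^1_0$.
\item[(b)] For infinitely many $n$, the state $y$ is unstable in $H^1_0$ under the feedback $u=-\chi\Pc_{h_n}\pi_{h_n}(v-y)$ computed from $y$ with rate $\omega_n$.
\end{itemize}
\end{Theorem}
\begin{proof}
The stabilizing solution of \eqref{are} depends continuously on $\A_h$, and isolated eigenvalues persist under small relatively bounded perturbations. Hence the sets
\[
U_N=\{y\in\Y:\alpha_{h_n}(y,\omega_n)>\omega_n\text{ for some }n\ge N\}
\]
are open. They are dense by Theorem \ref{thFE}(b), since $h_n\to0$. By Baire's theorem, their intersection is a dense $G_\delta$ set.

The linearized operators are sectorial with compact resolvent, and $z\mapsto-zz_x$ is a continuous quadratic map from $H^1_0$ to $L^2$. For such equations, spectrum in $\Re\la<0$ implies local exponential stability, and an eigenvalue with $\Re\la>0$ implies instability \cite[Theorems 5.1.1 and 5.1.3]{He}. The first fact and Lemma \ref{ode}(a) give (a). The second gives (b).
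\end{proof}

\end{document}
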